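\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\xn}{\bm{x}^{\natural}}
\newcommand{\nm}[1]{\lVert #1\rVert_2}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\title{A Short Proof of Exact Sparse Phase Retrieval via\\ Stochastic Alternating Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Cai, Jiao, Lu and You for stochastic alternating minimization (SAM). The theorem says that, from a good initial guess and $m=O(s\log(en/s))$ phaseless Gaussian measurements, SAM converges linearly to an $s$-sparse signal and reaches it exactly in $O(\log m)$ iterations. The only results we import are Bernstein's inequality and the size of a net of the sphere. One covering argument controls both the sensing matrix and the wrong signs, and finite termination follows by counting missed indices. The proof also gives a basin of attraction that is independent of the batch size, and exact recovery for any number of inner iterations.
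\end{abstract}

\section{Introduction}
In sparse phase retrieval, a vector $\xn\in\mathbb{R}^n$ with at most $s$ nonzero entries is to be found, up to sign, from
\begin{equation}\label{eq:model}
y_i=|\bm{a}_i^T\xn|,\qquad i=1,2,\ldots,m.
\end{equation}
Many nonconvex solvers for \eqref{eq:model} first compute a rough estimate and then refine it. The refinement may use projected gradient steps \cite{Sol}, alternating minimization \cite{JH}, or hard thresholding pursuit (HTP) \cite{CLLY}. Cai, Jiao, Lu and You \cite{CJLY} introduced the SAM algorithm, which in each iteration estimates the signs on a random batch of measurements and then runs $L$ steps of HTP. Their main theorem \cite[Theorem 1]{CJLY} gives local linear convergence for $L\ge1$, and exact recovery in $O(\log m)$ iterations for $L\ge 2s$.

The proof in \cite{CJLY} establishes the restricted isometry property (RIP) for the batches and then invokes three substantial results: Soltanolkotabi's uniform bound on the Euclidean norm of the sign error \cite[Lemma 25]{Sol}, Foucart's theorem on HTP with noisy data \cite[Theorem 3.8]{Fou}, and the theorem of Bouchot, Foucart and Hitczenko that noiseless HTP terminates in $2s$ steps \cite[Theorem 5]{BFH}. The last of these sorts the entries of the signal, splits them into blocks, and bounds the time needed to capture each block. A more direct termination argument is given in \cite{CLLY}, but its iteration count depends on the smallest nonzero entry of $\xn$.

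\paragraph*{Our contributions.}
We prove \cite[Theorem 1]{CJLY}, in a slightly stronger form, without any of these results. Two observations keep the proof short.
\begin{itemize}
\item HTP sees the sign error only through its correlations with the images of sparse vectors. Such a correlation is a sum over a thin wedge, and its size is proportional to the angle of the wedge, whereas the norm of the error is proportional to the square root of the angle. This gain leaves room for a crude estimate, which is proved on the same net as the RIP.
\item Until HTP reaches the noise level, the energy of $\xn$ on the missed indices is at least halved in every step. So every step misses some index for the last time, and there are at most $s$ such steps.
\end{itemize}

Several ingredients are borrowed. Enclosing the wrong signs in a wedge, and widening it in order to pass to a net, follows Zhang, Zhou, Liang and Chi \cite{ZZLC}, who do so with Lipschitz approximations of the indicator. Second moments over wedges were bounded by Tan and Vershynin \cite{TV} through VC theory and chaining. Our inequality \eqref{eq:key} is a form of the restricted approximate invertibility condition \cite{FJPY}, which Chen and Maleki \cite{CM} recently used to prove instance optimality of iterative hard thresholding for \eqref{eq:model}. The one-step estimates \eqref{eq:two} adapt those of Foucart \cite{Fou}. Finally, the fact that a halving sequence of positive subset sums of $s$ nonnegative numbers has at most $s$ terms is known from the analysis of the discrete Newton method; see \cite{GGJ,HM}. We have not seen it applied to HTP.

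\paragraph*{Organization.}
Section~\ref{sec:alg} recalls the algorithm and Section~\ref{sec:theory} states the results. Section~\ref{sec:proofs} contains the proofs.

\paragraph*{Notations.}
The matrix $\bm{A}\in\mathbb{R}^{m\times n}$ has rows $\bm{a}_i^T$ and i.i.d.\ $\mathcal{N}(0,1)$ entries, and $\bm{A}(\I,:)$ consists of the rows with $i\in\I$. A vector is $s$-sparse if it has at most $s$ nonzero entries, where $1\le s\le n$. We write $[n]=\{1,\ldots,n\}$, and $\bm{x}_T$ or $[\bm{x}]_T$ for the restriction of $\bm{x}$ to $T\subseteq[n]$. The product $\odot$ and the functions $|\cdot|$ and $\sgn$ act entrywise, with $\sgn(0)=1$. Logarithms are natural, and $\dist(\bm{x},\bm{z})=\min\{\nm{\bm{x}-\bm{z}},\nm{\bm{x}+\bm{z}}\}$.

\section{The Stochastic Alternating Minimization Algorithm}\label{sec:alg}
For a matrix $\bm{B}$ and a data vector $\bm{d}$, put
\[
G(\bm{z})=\bm{z}+\bm{B}^T(\bm{d}-\bm{B}\bm{z}).
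\]
An \emph{HTP step} for $(\bm{B},\bm{d})$ from $\bm{z}$ selects the index set $S$ of $s$ largest entries of $|G(\bm{z})|$, with ties broken arbitrarily, and returns
\[
\bm{z}^+\in\operatorname*{arg\,min}_{\supp(\bm{w})\subseteq S}\nm{\bm{B}\bm{w}-\bm{d}}.
\]
The normal equations of this problem read $\bm{z}^+_S=[G(\bm{z}^+)]_S$.

Given $\beta\in(0,1]$, $L\ge1$ and $\bm{x}_0$, SAM \cite[Algorithm 3]{CJLY} repeats the following for $k=0,1,\ldots$
\begin{enumerate}
\item Draw a batch $\I_{k+1}\subseteq[m]$, keeping each index with probability $\beta$, independently of everything else.
\item Set $\bm{B}_{k+1}=(\beta m)^{-1/2}\bm{A}(\I_{k+1},:)$ and $\bm{d}_{k+1}=\sgn(\bm{B}_{k+1}\bm{x}_k)\odot|\bm{B}_{k+1}\xn|$. The last factor is known from \eqref{eq:model}.
\item Obtain $\bm{x}_{k+1}$ by $L$ HTP steps for $(\bm{B}_{k+1},\bm{d}_{k+1})$, starting from $\bm{x}_k$.
\end{enumerate}
In an infinite run, a batch may occasionally be so small that the least squares problem has several solutions. We agree that $\bm{z}^+=\bm{z}$ if $\bm{z}$ is one of them. This is used only to say that SAM stays at $\pm\xn$ once it is there.

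\section{Theory}\label{sec:theory}
\subsection{Local Convergence}

\begin{theorem}[Local convergence of SAM]\label{thm:main}
There are universal constants $C,c>0$ with the following property. Let $\xn\in\mathbb{R}^n$ be $s$-sparse, $\beta\in(0,1]$, $L\ge1$ and $m\ge C\beta^{-2}s\log(en/s)$, and put $\alpha_0=\sqrt{3/5}$. Then each statement below holds simultaneously for all $s$-sparse initial guesses with
\begin{equation}\label{eq:init}
\dist(\bm{x}_0,\xn)\le\tfrac18\nm{\xn}.
\end{equation}
\begin{enumerate}
\item[(a)] For any $K\ge1$, with probability at least $1-Ke^{-c\beta^2m}$,
\begin{equation}\label{eq:contract}
\dist(\bm{x}_{k+1},\xn)\le\alpha_0\dist(\bm{x}_k,\xn),\qquad k=0,1,\ldots,K-1.
\end{equation}
\item[(b)] For $K=\lceil10\log m\rceil+\lceil(s+1)/L\rceil$, with probability at least $1-Ke^{-c\beta^2m}-m^{-1}$, we have \eqref{eq:contract} and
\[
\dist(\bm{x}_k,\xn)=0,\qquad\forall~k\ge K.
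\]
If $L\ge s+1$, and in particular if $L\ge2s$, then $K\le13\log m$.
\end{enumerate}
\end{theorem}

This contains \cite[Theorem 1]{CJLY}, which has $\beta\ge\frac1{10}$, the radius $\frac{\sqrt\beta}{8}\nm{\xn}$, the factor $2K$ in the probabilities, and $L\ge2s$ in Part (b). The sample size is written there with $\log(n/s)$. This is equivalent to ours when $s/n$ is bounded away from $1$; otherwise it has to be read as $\log(en/s)$, since it would allow $m<s$. The proof in \cite{CJLY} also takes $\bm{x}_0$ to be $s$-sparse and starts the inner loop from $\bm{x}_k$. Remark~\ref{rem:variants} treats the alternatives.

For $\beta=1$ we recover the result \cite[Corollary 1]{CJLY} on deterministic alternating minimization.

\begin{corollary}\label{cor:det}
If $\beta=1$, the term $Ke^{-c\beta^2m}$ in both parts of Theorem~\ref{thm:main} can be replaced by $e^{-cm}$.
\end{corollary}

\subsection{Initialization and Exact Recovery}
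Since Theorem~\ref{thm:main} is uniform in $\bm{x}_0$, the initial guess may be computed from the same data. If an initialization returns an $s$-sparse vector satisfying \eqref{eq:init} with probability at least $1-p$, then (a) and (b) hold for the two-stage algorithm with $p$ subtracted from the probabilities. This is how \cite[Theorem 2]{CJLY} is deduced from the local theorem and the spectral initialization of \cite{JH}. We do not revisit the initialization.

\section{Proofs}\label{sec:proofs}
Section~\ref{sec:key} gives three lemmas, of which only the first is probabilistic. Theorem~\ref{thm:main} and Corollary~\ref{cor:det} are deduced in Sections~\ref{sec:pfmain} and~\ref{sec:pfcor}, and the two textbook facts we use are stated in Section~\ref{sec:support}. If $\xn=\bm{0}$, all iterates vanish. By scaling, we may therefore assume that $\nm{\xn}=1$.

\subsection{Key Lemmas}\label{sec:key}
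Let $\U$ be the set of $2s$-sparse unit vectors in $\mathbb{R}^n$. For a matrix $\bm{B}$ with rows $\bm{b}_i^T$, define
\[
\Delta(\bm{u},\bm{v})=\langle\bm{u},\bm{v}\rangle-\langle\bm{B}\bm{u},\bm{B}\bm{v}\rangle,
\qquad
F_t(\bm{u},\bm{v})=\sum_i|\bm{b}_i^T\bm{u}|\,|\bm{b}_i^T\bm{v}|\,\bm{1}_{\{t|\bm{b}_i^T\xn|\le|\bm{b}_i^T\bm{u}|\}}.
\]
We call $\bm{B}$ \emph{good} if
\begin{equation}\label{eq:good}
|\Delta(\bm{u},\bm{v})|\le\tfrac1{25}\quad\text{and}\quad F_8(\bm{u},\bm{v})\le\tfrac15,\qquad\forall~\bm{u},\bm{v}\in\U.
\end{equation}

\begin{lemma}\label{lem:good}
There are universal constants $C\ge2$ and $c>0$ such that, if $m\ge C\beta^{-2}s\log(en/s)$, each $\bm{B}=\bm{B}_k$ is good with probability at least $1-e^{-c\beta^2m}$.
\end{lemma}

\begin{proof}
\emph{Means.} Fix unit vectors $\bm{u},\bm{v}$. Clearly $\mathsf{E}\Delta(\bm{u},\bm{v})=0$. If $\bm{u}=\pm\xn$, then $F_7(\bm{u},\bm{v})=0$. Otherwise, write the projection of $\bm{a}\sim\mathcal{N}(\bm{0},\bm{I})$ onto the plane spanned by $\xn$ and $\bm{u}$ as $R\bm{\omega}$. Here $\bm{\omega}$ is uniform on the unit circle, and $R\ge0$ is independent of $\bm{\omega}$ with $\mathsf{E}R^2=2$. A unit vector $\bm{w}$ with component $\bm{w}_\perp$ normal to the plane satisfies
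$\mathsf{E}[(\bm{a}^T\bm{w})^2\mid\bm{\omega}]=2(\bm{\omega}^T\bm{w})^2+\nm{\bm{w}_\perp}^2\le2$.
Since $|\bm{a}^T\bm{u}|\le R$, the Cauchy--Schwarz inequality conditional on $\bm{\omega}$ gives
\[
\mathsf{E}F_7(\bm{u},\bm{v})
\le\mathsf{E}\Big[|\bm{a}^T\bm{u}|\,|\bm{a}^T\bm{v}|\,\bm{1}_{\{|\bm{\omega}^T\xn|\le1/7\}}\Big]
\le2\,\mathsf{P}\big(|\bm{\omega}^T\xn|\le\tfrac17\big)
=\tfrac4\pi\arcsin\tfrac17<0.185.
\]

\emph{On a net.} Let $\varepsilon=10^{-3}$ and $q=\min\{2s,n\}$. In each $q$-dimensional coordinate subspace take the $\varepsilon$-net of the unit sphere given by Lemma~\ref{lem:net}, and let $\V\subseteq\U$ be the union of these nets. Then $|\V|\le\binom nq(3/\varepsilon)^q\le(3en/(\varepsilon s))^{2s}$.

Both $\beta\langle\bm{B}\bm{u},\bm{B}\bm{v}\rangle$ and $\beta F_7(\bm{u},\bm{v})$ are averages of $m$ i.i.d.\ variables $X_i$, where $X_i=0$ if $i$ is outside the batch. In both cases $|X_i|\le\frac12(\bm{a}_i^T\bm{u})^2+\frac12(\bm{a}_i^T\bm{v})^2$, so $\mathsf{E}e^{|X_i|/4}\le\sqrt2$. By Lemma~\ref{lem:bern} with $t=\varepsilon\beta$,
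\begin{equation}\label{eq:onnet}
|\Delta(\bm{u}',\bm{v}')|\le\varepsilon\quad\text{and}\quad F_7(\bm{u}',\bm{v}')\le0.186,\qquad\forall~\bm{u}',\bm{v}'\in\V,
\end{equation}
except with probability $4|\V|^2e^{-c_0\varepsilon^2\beta^2m}$. This is at most $e^{-c\beta^2m}$ for $c=c_0\varepsilon^2/2$ and $C$ large enough.

\emph{Off the net.} Assume \eqref{eq:onnet}. Given $\bm{u},\bm{v}\in\U$, choose $\bm{u}',\bm{v}'\in\V$ such that $\bm{u}-\bm{u}'$ and $\bm{v}-\bm{v}'$ are $2s$-sparse and have norm at most $\varepsilon$. By bilinearity, $\delta=\sup_{\U\times\U}|\Delta|$ satisfies $\delta\le\varepsilon+2\varepsilon\delta$, so $\delta\le\frac1{25}$. Next, every vector $\bm{b}$ satisfies
\[
|\bm{b}^T\bm{u}|\,\bm{1}_{\{8|\bm{b}^T\xn|\le|\bm{b}^T\bm{u}|\}}
\le|\bm{b}^T\bm{u}'|\,\bm{1}_{\{7|\bm{b}^T\xn|\le|\bm{b}^T\bm{u}'|\}}+8|\bm{b}^T(\bm{u}-\bm{u}')|.
\]
This is clear unless the first indicator is $1$ and the second is $0$. In that case $|\bm{b}^T\bm{u}'|<\frac78|\bm{b}^T\bm{u}|$, and the last term suffices. Take $\bm{b}=\bm{b}_i$, multiply by $|\bm{b}_i^T\bm{v}|$ and sum. By Cauchy--Schwarz,
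\begin{align*}
F_8(\bm{u},\bm{v})&\le F_7(\bm{u}',\bm{v}')+\nm{\bm{B}\bm{u}'}\nm{\bm{B}(\bm{v}-\bm{v}')}+8\nm{\bm{B}(\bm{u}-\bm{u}')}\nm{\bm{B}\bm{v}}\\
&\le0.186+9\varepsilon(1+\delta)<\tfrac15.\qedhere
\end{align*}
\end{proof}

The next lemma turns \eqref{eq:good} into the one inequality that the analysis of HTP needs. For $r\ge0$, we call a pair $(\bm{B},\bm{d})$ \emph{$r$-accurate} if
\begin{equation}\label{eq:key}
\nm{[G(\bm{z})-\xn]_T}^2\le\tfrac15\max\{r,\nm{\bm{z}-\xn}\}^2
\qquad\text{for all $s$-sparse $\bm{z}$ and all $|T|\le2s$.}
\end{equation}

\begin{lemma}\label{lem:acc}
Let $\bm{B}$ be good, let $\bm{x}$ be $s$-sparse with $r:=\nm{\bm{x}-\xn}\le\frac18$, and let $\bm{d}=\sgn(\bm{B}\bm{x})\odot|\bm{B}\xn|$. Then $(\bm{B},\bm{d})$ is $r$-accurate. In particular, $(\bm{B},\bm{B}\xn)$ is $0$-accurate.
\end{lemma}

\begin{proof}
Write $\bm{x}=\xn+r\bm{u}$ with $\bm{u}\in\U$, and let $\bm{e}=\bm{d}-\bm{B}\xn$. If $e_i\ne0$, then $\bm{b}_i^T\bm{x}$ and $\bm{b}_i^T\xn$ have different signs, so
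\[
\tfrac12|e_i|=|\bm{b}_i^T\xn|\le r|\bm{b}_i^T\bm{u}|\le\tfrac18|\bm{b}_i^T\bm{u}|.
\]
Hence $\langle\bm{e},\bm{B}\bm{v}\rangle\le2rF_8(\bm{u},\bm{v})$. For $s$-sparse $\bm{z}$ and $\bm{v}\in\U$, \eqref{eq:good} now gives
\[
\langle G(\bm{z})-\xn,\bm{v}\rangle=\Delta(\bm{z}-\xn,\bm{v})+\langle\bm{e},\bm{B}\bm{v}\rangle\le\tfrac1{25}\nm{\bm{z}-\xn}+\tfrac25r.
\]
Maximize over unit vectors $\bm{v}$ supported in $T$, and use $(\frac1{25}+\frac25)^2<\frac15$. The last claim is the case $\bm{x}=\xn$.
\end{proof}

Both contraction and finite termination follow from \eqref{eq:key}.

\begin{lemma}\label{lem:htp}
Let $r\ge0$ and $N\ge1$. Let $\bm{z}_1,\ldots,\bm{z}_N$ be obtained from an $s$-sparse $\bm{z}_0$ by consecutive HTP steps for $r$-accurate pairs, which may change from step to step.
\begin{enumerate}
\item[(a)] If $\nm{\bm{z}_0-\xn}\le r$, then $\nm{\bm{z}_N-\xn}\le\alpha_0r$.
\item[(b)] If $N\ge s+1$, then $\nm{\bm{z}_N-\xn}\le r$.
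\end{enumerate}
\end{lemma}

\begin{proof}
Fix $S^\natural\supseteq\supp(\xn)$ with $|S^\natural|=s$. Let $S_\ell$ be the set selected in step $\ell$, and put
\[
\rho_\ell=\nm{\bm{z}_\ell-\xn},\qquad M_\ell=S^\natural\setminus S_\ell,\qquad\mu_\ell=\sum_{j\in M_\ell}(x_j^\natural)^2.
\]
We claim that, for $1\le\ell\le N$,
\begin{equation}\label{eq:two}
\mu_\ell\le\tfrac25\max\{r,\rho_{\ell-1}\}^2,\qquad\rho_\ell^2\le\mu_\ell+\tfrac15\max\{r,\rho_\ell\}^2.
\end{equation}
Let $G$ be the map of step $\ell$, let $\bm{g}=G(\bm{z}_{\ell-1})$, and let $M'=S_\ell\setminus S^\natural$. Since $|M'|=|M_\ell|$, the choice of $S_\ell$ gives $\nm{\bm{g}_{M_\ell}}\le\nm{\bm{g}_{M'}}=\nm{[\bm{g}-\xn]_{M'}}$. Thus
\[
\sqrt{\mu_\ell}\le\nm{[\bm{g}-\xn]_{M_\ell}}+\nm{[\bm{g}-\xn]_{M'}}\le\sqrt2\,\nm{[\bm{g}-\xn]_{M_\ell\cup M'}}.
\]
Also, the normal equations give $\rho_\ell^2=\mu_\ell+\nm{[G(\bm{z}_\ell)-\xn]_{S_\ell}}^2$. Applying \eqref{eq:key} to both relations proves \eqref{eq:two}.

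(a) If $\rho_{\ell-1}\le r$, then \eqref{eq:two} gives $\rho_\ell^2\le\frac35\max\{r,\rho_\ell\}^2$. This rules out $\rho_\ell>r$, so $\rho_\ell\le\alpha_0r\le r$. Now use induction on $\ell$.

(b) Suppose $\rho_N>r$. By the implication just proved, $\rho_\ell>r$ for all $\ell\le N$. Then \eqref{eq:two} gives $\mu_\ell\ge\frac45\rho_\ell^2>0$ for $1\le\ell\le N$, and $\mu_{\ell+1}\le\frac25\rho_\ell^2\le\frac12\mu_\ell$ for $1\le\ell<N$. Therefore
\[
\mu_\ell>\sum_{\ell<j\le N}\mu_j,\qquad 1\le\ell\le N,
\]
so $M_\ell$ contains an index that lies in none of $M_{\ell+1},\ldots,M_N$. These $N$ indices are distinct elements of $S^\natural$, and hence $N\le s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}
\begin{proof}
By Lemma~\ref{lem:good}, the matrices $\bm{B}_1,\ldots,\bm{B}_K$ are all good with probability at least $1-Ke^{-c\beta^2m}$. We work on this event. It depends neither on $\bm{x}_0$ nor on the sign of $\xn$, so we may assume $\nm{\bm{x}_0-\xn}\le\frac18$. Put $r_k=\nm{\bm{x}_k-\xn}$, which equals $\dist(\bm{x}_k,\xn)$ whenever $r_k\le1$.

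\medskip\noindent\textbf{(a)} If $k<K$ and $r_k\le\frac18$, then $(\bm{B}_{k+1},\bm{d}_{k+1})$ is $r_k$-accurate by Lemma~\ref{lem:acc}, and Lemma~\ref{lem:htp}(a) gives $r_{k+1}\le\alpha_0r_k$. Induction proves \eqref{eq:contract}.

\medskip\noindent\textbf{(b)} The density of $y_i$ is at most $1$, so $\min_iy_i>m^{-2}$ with probability at least $1-m^{-1}$. Assume this as well. Let $k_0=\lceil10\log m\rceil$ and $k_0\le k<K$. Since $\log\frac53>\frac12$, Part (a) gives $r_k\le\frac18m^{-5/2}$. By the first bound in \eqref{eq:good}, every $i\in\I_{k+1}$ satisfies
\[
|\bm{a}_i^T(\bm{x}_k-\xn)|\le\sqrt m\,\nm{\bm{B}_{k+1}(\bm{x}_k-\xn)}\le2\sqrt m\,r_k<m^{-2}<|\bm{a}_i^T\xn|.
\]
So all signs in the batch are correct, and $\bm{d}_{k+1}=\bm{B}_{k+1}\xn$. By Lemma~\ref{lem:acc}, $\bm{x}_K$ is thus obtained from $\bm{x}_{k_0}$ by $(K-k_0)L\ge s+1$ HTP steps for $0$-accurate pairs. Lemma~\ref{lem:htp}(b) gives $\bm{x}_K=\xn$.

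Once $\bm{x}_k=\xn$, any batch yields $\bm{d}_{k+1}=\bm{B}_{k+1}\xn$ and $G(\xn)=\xn$. The selected set then contains $\supp(\xn)$, and $\xn$ has zero residual, so $\bm{x}_{k+1}=\xn$. Finally, if $L\ge s+1$, then $K\le10\log m+2\le13\log m$, because $m\ge2$.
\end{proof}

\begin{remark}\label{rem:variants}
A fixed initial guess need not be sparse. Add the unit vector along $\bm{x}_0-\xn$ to both $\U$ and $\V$. Then Lemma~\ref{lem:acc} also covers $\bm{x}=\bm{x}_0$ and $\bm{z}=\bm{x}_0$, and the rest is unchanged.

The algorithm in \cite{CJLY} also offers to start the inner loop from $\bm{0}$, an option that is not analyzed there. For $L=1$ it cannot satisfy \eqref{eq:contract} in general, since one step from $\bm{0}$ can miss a very small entry even when $\bm{x}_k=\xn$. For $L\ge s+1$ our proof still gives \eqref{eq:contract} and $\bm{x}_K=\xn$. Indeed, with $S_0=\emptyset$ we have $\mu_0=\rho_0^2$, so the count in Lemma~\ref{lem:htp}(b) includes $\ell=0$ and gives $\rho_s\le r$. Lemma~\ref{lem:htp}(a) then gives $\rho_L\le\alpha_0r$.
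\end{remark}

\begin{remark}
Avoiding the norm of the sign error also repairs a numerical point. In \cite[Lemma 3]{CJLY}, the average of $(\bm{a}_i^T\xn)^2\bm{1}_{\{(\bm{a}_i^T\bm{x})(\bm{a}_i^T\xn)\le0\}}$ is bounded, at radius $\frac18$, by $\nm{\bm{x}-\xn}^2$ times an explicit constant smaller than $0.022$. For $s\ge2$, take an $s$-sparse $\bm{x}$ at distance $\frac18$ from $\xn$ that makes the angle $\theta=\arcsin\frac18$ with it. The mean of that average is then $(\theta-\sin\theta\cos\theta)/\pi>0.026\,\nm{\bm{x}-\xn}^2$, so the constant there needs to be enlarged. Theorem~\ref{thm:main} shows that the theorem derived from it is nevertheless true.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:det}}\label{sec:pfcor}
\begin{proof}
For $\beta=1$, every $\bm{B}_k$ equals $\bm{A}/\sqrt m$, so Lemma~\ref{lem:good} is needed only once.
\end{proof}

\subsection{Supporting Lemmas}\label{sec:support}
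\begin{lemma}[{\cite[Corollary 4.2.13]{Ver}}]\label{lem:net}
For $0<\varepsilon\le1$, the unit sphere of $\mathbb{R}^q$ contains a set of at most $(3/\varepsilon)^q$ points such that every unit vector is within distance $\varepsilon$ of one of them.
\end{lemma}

\begin{lemma}[Bernstein's inequality, {\cite[Corollary 2.8.3 and Exercise 2.7.10]{Ver}}]\label{lem:bern}
There is a universal constant $c_0>0$ such that, if $X_1,\ldots,X_m$ are i.i.d.\ with $\mathsf{E}e^{|X_1|/4}\le2$, then
\[
\mathsf{P}\Big(\Big|\frac1m\sum_{i=1}^mX_i-\mathsf{E}X_1\Big|\ge t\Big)\le2e^{-c_0t^2m},\qquad0<t\le1.
\]
\end{lemma}

\section{Conclusion}
The local theory of SAM reduces to the single inequality \eqref{eq:key}, which one covering argument provides. It gives linear convergence directly, and exact recovery by counting missed indices. As a by-product, SAM recovers the signal exactly in $O(\log m+s/L)$ iterations for every $L\ge1$, whatever the sizes of its nonzero entries.

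\end{document}
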